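# The input cost of low-complexity backstepping with performance constraints: sharp bounds for integrator chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximation-free backstepping computes each virtual control from a single error and keeps a whole box of error funnels invariant. We determine what this structure costs for a known chain of $n$ integrators with a bounded disturbance in the first equation. Each virtual control may be any function of time and of the last $w$ errors. The invariant set may be any set that is closed under putting an error to zero. In normalized units, the least input bound $U$ valid on such a set satisfies
$$\log U\sim n\log w+\frac{n^2}{2w}\log\frac{27}{16}$$
as $w\to\infty$, uniformly in $n\ge w$. For boxes, and for every $w\le n$, we obtain the same law up to constants. In particular, $w=1$ requires $e^{\Theta(n^2)}$, whereas $(2n)^n$ suffices for $w=n$.

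## I. Introduction

A bound on the tracking error and a bound on the actuator cannot be chosen independently. A design for Performance and Input Constraints (PIC) therefore comes with a feasibility condition. When that condition demands a large actuator, the cause may be the plant, the estimates in the proof, or the structure of the design.

In classical backstepping [2], each virtual control depends on all preceding errors. Dynamic surface control [3] and low-complexity prescribed performance control [4] avoid this growth of terms by linking only neighbouring stages. Guarantees are usually given on a box of funnels or on a sublevel set of a separable Lyapunov function, as in [5].

Sufficient conditions for PIC are known for relative degree one [6], and a necessary condition for scalar systems appears in [7]. The higher-order designs in [8], [9] use errors built from all lower derivatives. Dong, Guo and Berger [10] compare the input required by a second-order plant with the input sufficient for one family of feedbacks. Structured Lyapunov matrices for given linear systems are studied in [11]. We know of no earlier lower bound on the input in terms of the number of errors used per stage.

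The closest work is that of Mishra and Jagtap [1]. Their virtual controls are saturating functions of one normalized error, and their feasibility condition makes the whole box of funnels invariant. For an integrator chain it certifies an input of size $8^{n^2/2+O(n)}$. We ask how far other shapes, other funnels, a sharper analysis, or more errors per stage can reduce this figure. For the disturbed integrator chain, the contributions are the following.

1. We prove a lower bound for all nonlinear, time-varying designs that use $w$ errors per stage and have an invariant set closed under zeroing errors. A linear design with an invariant ball matches it as $w\to\infty$, including the constant $27/16$.
2. For invariant boxes we prove the same law, up to constants, for every $w\le n$.
3. For the architecture of [1], we show that no monotone $C^1$ shapes can lower the base $8$ below $2+\sqrt3$.

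Section II states the problem. Section III gives the controller and the main results, which are proved in Section IV. Section V contains examples, and Section VI concludes.

**Notations:** Stages are numbered from $0$, and $\mathrm i$ is the imaginary unit. The mean of a $2\pi$-periodic function is $\langle\cdot\rangle$. Positive constants $c,C$ may change between lines but never depend on $n$, $w$ or the design. We put $A_*=\log(27/16)$.

## II. Preliminaries and the Problem Statement

Consider the system
$$\dot x_0=x_1+d,\qquad \dot x_j=x_{j+1}\quad(1\le j<n),\qquad x_n=u, \tag{1}$$
where $u$ is the input, $x_0$ is the tracking error, and $d$ is piecewise continuous with $|d|\le r$. This is the plant of [1] with $f_i=0$, $g_i=1$, zero reference and one disturbance. A lower bound for (1) applies to every uncertainty class that contains it.

A *design* consists of funnels $\psi_j(t)>0$, virtual controls $\upsilon_j$, and nonempty sets $Z(t)\subseteq(-1,1)^n$. The normalized errors and the input are
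$$\theta_j=\frac{x_j-\upsilon_j}{\psi_j}\quad(0\le j<n),\qquad \upsilon_0=0,\qquad u=\upsilon_n. \tag{2}$$

**Assumption 1 (depth $w$).** Each $\upsilon_j$ is a function of $t$ and of the $\theta_k$ with $\max(0,j-w)\le k<j$.

**Assumption 2.** Replacing any coordinate of a point of $Z(t)$ by zero gives a point of $Z(t)$.

No smoothness, symmetry or monotonicity is assumed. Assumption 2 holds for the cube $(-1,1)^n$. It also holds for sublevel sets of $\sum_jV_j(t,\theta_j)$ when each $V_j(t,\cdot)$ is least at zero.

*Control Goal:* A design is *feasible* for $(r,q,\bar u)$ if:

- (i) $\limsup_{t\to\infty}\psi_0(t)\le q$;
- (ii) $|u|\le\bar u$ whenever $\theta\in Z(t)$;
- (iii) for every $t_0\ge0$, every $\theta(t_0)\in Z(t_0)$ and every $d$, the closed loop has a solution with $\theta(t)\in Z(t)$ for all $t\ge t_0$.

Dividing $x_j$ by $q(r/q)^j$ and time by $q/r$ reduces the problem to $r=q=1$. Hence the infimum of feasible $\bar u$ under Assumptions 1 and 2 has the form
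$$q(r/q)^n\,U(n,w).$$
We write $U_\square(n,w)$ when $Z(t)$ must be the cube. Both quantities are nonincreasing in $w$, and $U\le U_\square$.

**Remark 1.** The designs in [1, Theorem 1] have depth one and are feasible with the cube. Their feasibility condition is preserved when the initial widths $p_i$ are replaced by $\psi_i(t_0)$, so that theorem applies from every $t_0$.

**Remark 2.** These quantities measure a guarantee on a whole invariant set, in the error coordinates of the design. They do not bound from below the input along one chosen trajectory.

## III. Controller Design

Unless stated otherwise, $r=q=1$.

### A. Philosophy behind a controller of limited depth

We first examine the two extreme depths.

For $w=1$, take $\psi_j=8^{j(j-1)/2}$ for $j\ge0$ and $\upsilon_{j+1}=-2\psi_{j+1}\theta_j$. This is a limiting case of the condition in [1]. With $\theta_n=0$ and $-\dot\upsilon_0$ read as $d$,
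$$\psi_j\dot\theta_j=\psi_{j+1}(\theta_{j+1}-2\theta_j)-\dot\upsilon_j .$$
In the cube, $|\dot\upsilon_j|\le\psi_{j+1}$ by induction, since this bound gives $|\dot\upsilon_{j+1}|\le8\psi_{j+1}^2/\psi_j=\psi_{j+2}$. Hence $|\psi_j\dot\theta_j+2\psi_{j+1}\theta_j|\le2\psi_{j+1}$. The open cube is therefore invariant, and
$$U_\square(n,1)\le2\cdot8^{n(n-1)/2}. \tag{3}$$

For $w=n$, take the errors $z_j=\sum_l\binom jl n^{j-l}x_l$, of the type used in [8], [9], and define $u$ by $z_n=0$. Then $\dot z_j=-nz_j+z_{j+1}+n^jd$, so the box $|z_j|<n^{j-1}(n-j)$, $j<n$, is invariant. Since $u=\sum_{j<n}\binom nj(-n)^{n-j}z_j$,
$$U_\square(n,n)\le\tfrac12(2n)^n. \tag{4}$$

The gap between (3) and (4) has a structural cause. At depth $w$, zeroing one error changes at most $w+1$ consecutive states, and the controller must tolerate this change. We will encode the change as a polynomial of degree about $w$. Such a polynomial has too few zeros to suppress all growing modes, unless the bounds on successive states increase rapidly.

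### B. Proposed controller

Let $L=(L_{jk})$ be lower triangular with positive diagonal and $L_{jk}=0$ for $j-k>w$. The controller is
$$\psi_j=L_{jj},\qquad \upsilon_j=\sum_{k<j}L_{jk}\theta_k. \tag{5}$$
It has depth $w$, and $x_j=\sum_{k<n}L_{jk}\theta_k$ for $0\le j\le n$.

One way to choose $L$ is the invariant-ellipsoid inequality [12]. For a symmetric matrix $\Sigma=(\Sigma_{jk})_{0\le j,k\le n}$ and $v\in\mathbb R^n$, write
$$\Sigma[v]=\sum_{j,k<n}\Sigma_{jk}v_jv_k,\qquad \mathcal L\Sigma[v]=2\sum_{j,k<n}\Sigma_{j+1,k}v_jv_k.$$
Suppose that $\Sigma$ is positive definite, that $\Sigma_{jk}=0$ for $|j-k|>w$, and that
$$\mathcal L\Sigma[v]+\Sigma[v]+v_0^2\le0\qquad\text{for all }v. \tag{6}$$
The Cholesky factor $L$ of $\Sigma$ has the required band structure. Let $L'$ be its leading $n\times n$ block and put $v=(L')^{-T}\theta$. Then $x_j=\sum_{k<n}\Sigma_{jk}v_k$ and $|\theta|_2^2=\Sigma[v]$, so
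$$\frac{d}{dt}|\theta|_2^2=\mathcal L\Sigma[v]+2v_0d\le-|\theta|_2^2+d^2.$$
Thus (5), with $Z$ the open unit ball, is feasible for
$$(r,q,\bar u)=\big(1,\ \Sigma_{00}^{1/2},\ \Sigma_{nn}^{1/2}\big). \tag{7}$$

We can now state the results.

**Theorem 1.** Consider (1) under Assumptions 1 and 2. For every $\varepsilon>0$ there are $C$ and $w_0$ such that, for $w_0\le w\le n$,
$$\frac wC\,e^{(A_*-\varepsilon)n/(2w)}\ \le\ U(n,w)^{1/n}\ \le\ Cw\,e^{(A_*+\varepsilon)n/(2w)}.$$
The upper bound is achieved by (5) with an invariant ball.

**Theorem 2.** In the same setting, there are absolute constants $c,C$ such that, for $1\le w\le n$,
$$cw\,e^{cn/w}\le U(n,w)^{1/n}\le U_\square(n,w)^{1/n}\le Cw\,e^{Cn/w}.$$
For $w$ above an absolute constant, the last exponent can be taken to be $3n/(2w)$.

**Theorem 3.** Let $\upsilon_{j+1}=-\alpha_j(\theta_j)$, where each $\alpha_j\in C^1[-1,1]$ is nondecreasing. Let the funnels be $C^1$, with $\psi_j\to q_j>0$ and $\dot\psi_j\to0$. If this design is feasible for (1) and $(r,q,\bar u)$ with the cube, then
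$$\bar u\ \ge\ r\Big(\frac r{2q}\Big)^{n-1}(2+\sqrt3)^{(n-1)(n-2)/2}.$$

Sections IV-B to IV-D contain the proofs.

**Remark 3.** Theorem 3 covers every parameter choice in [1]. By Theorem 2, an input of size $n^{O(n)}$, as in (4), is possible exactly when $w=\Omega(n/\log n)$.

## IV. Stability and Input Analysis

### A. Preliminaries for the analysis

Fix a design of depth $w$ that satisfies Assumption 2 and is feasible for $(1,1,\bar u)$. Choose $T$ such that $\psi_0\le2$ on $[T,\infty)$. Let $X(t)$ be the set of states with $\theta\in Z(t)$, and put
$$D=\bigcup_{t\ge T}\big(X(t)-X(t)\big).$$
Define $M_0=4$, $M_n=2\bar u$, and $M_j=\sup_{x\in D}|x_j|$ for $0<j<n$. Note that $|x_0|\le M_0$ on $D$.

**Lemma 1.**

(a) Every point of $D$ starts a curve $x(t)\in D$, $t\ge0$, with $\dot x_j=x_{j+1}$ for all $j<n$ and $|x_n|\le M_n$.

(b) Let $b\ge1$ be an integer, and call the intervals $[lb,\ lb+b-1+w]$, $l=0,1,\dots$, *windows*. Every $x\in D$ is a finite sum of pieces belonging to $D$, with at most two pieces per window, each supported in its window.

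**Lemma 2.** For $0\le k<l\le n$,
$$M_l\ge\Big(\frac l{4e}\Big)^l,\qquad M_k\le e^{4l}M_l^{k/l}<\infty.$$

**Lemma 3.** There is an even positive measure $\mu$ on $[-\pi/3,\pi/3]$, of mass $A_*$, whose potential
$$W(\zeta)=\int\log|\zeta-e^{\mathrm it}|\,d\mu(t)$$
is continuous on $\mathbb C$. The even function $V(\phi)=W(e^{\mathrm i\phi})$ is $C^1$ on $(0,2\pi)$. On $(0,\pi)$ it satisfies
$$0<V'(\phi)\le\pi/2,\qquad \phi+V'(\phi)\ge\pi/2,$$
and the last inequality is an equality for $\phi\le\pi/3$.

These three lemmas are proved in the Appendix. The next one uses two classical facts [15, Chs. 5 and 6].

- **(F1)** (Pólya's representation.) Let $g$ be entire of exponential type, with $|g(\mathrm i\tau)|\le e^{\vartheta|\tau|}$ for real $\tau$, and let $\vartheta'>\vartheta$. Then $g(s)=\int e^{s\zeta}\,d\mathfrak m(\zeta)$ for a finite complex measure $\mathfrak m$ with compact support in $|\operatorname{Im}\zeta|\le\vartheta'$.
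- **(F2)** If $y\not\equiv0$ is entire of exponential type and bounded on $\mathbb R$, then $\int_{\mathbb R}(1+t^2)^{-1}\log|y(t)|\,dt>-\infty$.

**Lemma 4.** Let $0<A<A_*$. There are positive integers $J,w_0$, depending only on $A$, with the following property. If $w\ge w_0$, then no integer $K\in[Jw,n-Jw]$ and no $\omega>0$ satisfy
$$M_{K+j}\le M_K\,\omega^je^{Aj^2/(2w)}\qquad(-K\le j\le n-K). \tag{8}$$

*Proof.* Choose $A_1\in(A,A_*)$ and $\delta\in(0,1]$ with $\sigma:=(1+\delta)A_1/A_*<1$. Put $a=A_1/w$ and $\eta=(A_1-A)/2$.

On $(0,\pi/3]$ we have $0<\phi+\sigma V'(\phi)\le\pi/2-(1-\sigma)\pi/6$. By continuity and symmetry, $|\phi+\sigma V'|$ is at most some $\vartheta<\pi/2$ on a neighbourhood of $[-\pi/3,\pi/3]$ with $0$ removed.

Convolve $\mu$ with a sufficiently narrow, smooth, even probability density, and keep the names $\mu,W,V$ within this proof. Then $V$ is smooth, and $\mu$ is carried by a closed interval $I$ on which
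$$|\phi+\sigma V'(\phi)|\le\vartheta<\pi/2. \tag{9}$$
The Fourier coefficients of $\mu$ are now summable, so $\zeta\mapsto W(e^\zeta)$ is globally Lipschitz.

Put $B=(\max V-\min V)/A_1$ and fix an integer $J$ with $\eta J^2>B$. For each fixed $m\ge0$,
$$\tau_m:=e^{Bw}\sum_{|j|\ge Jw}e^{-\eta j^2/w+am|j|}\longrightarrow0\qquad(w\to\infty). \tag{10}$$
Suppose that (8) holds for a sequence of designs with $w\to\infty$, where $n,K,\omega$ may vary.

*Step 1: a weighted norm.* For $x\in D$, set $\hat x_j=x_{K+j}/(M_K\omega^j)$ and
$$F_x(\zeta)=\sum_{j=-K}^{n-K-1}\hat x_j\,e^{-aj^2/2+j\zeta},\qquad \|x\|=\max_{\phi\in\mathbb R}|F_x(\mathrm i\phi)|\,e^{-\sigma V(\phi)/a}.$$
The Gaussian factor is that of the $q$-Borel transform [16]. By (8), the $j$th coefficient of $F_x$ has modulus at most $e^{-\eta j^2/w}$. Hence $S=\sup_{x\in D}\|x\|$ is finite. The mean of $F_x(\mathrm i\phi)$ is $\hat x_0$, and $\sup_D|\hat x_0|=1$. Therefore
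$$Se^{\sigma V(\phi)/a}\ge e^{-Bw}\qquad\text{for all }\phi. \tag{11}$$

*Step 2: localization.* Take $b=\lceil\delta w\rceil$ in Lemma 1. Call a window *near* if it contains an index $K+j$ with $|j|<Jw$. There are at most $C$ near windows, and each index lies in at most $C$ windows.

Let $x\ne0$ be supported in a near window. Then $F_x(\zeta)=e^{j_0\zeta}P(e^\zeta)$, where $|j_0|\le(J+2)w$ and $P$ is a polynomial with
$$\deg P\le(1+\delta)w=\sigma A_*/a.$$
The function $\log|P|-\sigma W/a$ is subharmonic off the arc $e^{\mathrm iI}$ and bounded above near infinity. By the maximum principle, it attains its maximum over $\mathbb C$ on that arc, as usual for weighted polynomials [13]. So the maximum defining $\|x\|$ is attained in $I$. The Lipschitz bound on $W$ also gives
$$|F_x(\mathrm i\phi+as)|\le\|x\|\,e^{\sigma V(\phi)/a+C|s|}\qquad(\phi\in\mathbb R,\ s\in\mathbb C). \tag{12}$$

Now decompose an arbitrary $x\in D$ by Lemma 1(b). By (10) and (11), the pieces in windows that are not near contribute at most $C\tau_mSe^{\sigma V(\phi)/a}$ to $|F_x(\mathrm i\phi+am)|$. With (12), this gives
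$$|F_x(\mathrm i\phi+am)|\le C(e^{Cm}+\tau_m)\,Se^{\sigma V(\phi)/a}\qquad(x\in D). \tag{13}$$

Apply the same decomposition, with $m=0$, to a point of norm at least $S/2$. For large $w$, one of its near pieces $x^*\in D$ has $\|x^*\|\ge S/C$. Let $\phi_0\in I$ attain $\|x^*\|$, and put $F^*=F_{x^*}(\mathrm i\phi_0)$. Then
$$|F^*|\ge Se^{\sigma V(\phi_0)/a}/C\ge e^{-Bw}/C. \tag{14}$$

*Step 3: a limit function.* Define
$$g_w(s)=e^{-\mathrm i\phi_0s}F_{x^*}(\mathrm i\phi_0+as)/F^*.$$
We have $g_w(0)=1$, and $|g_w(s)|\le e^{C|s|}$ by (12). For real $\tau$, the choice of $\phi_0$ gives
$$\log|g_w(\mathrm i\tau)|\le\phi_0\tau+\frac\sigma a\big(V(\phi_0+a\tau)-V(\phi_0)\big).$$
Pass to a subsequence along which $\phi_0$ converges and $g_w\to g$ locally uniformly. Then $g$ is entire of exponential type and $g(0)=1$. By (9), $|g(\mathrm i\tau)|\le e^{\vartheta|\tau|}$.

Apply (F1) with $\vartheta'<\pi/2$, and put
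$$y(t):=\sum_{m\ge0}g(m)\frac{t^m}{m!}=\int\exp(te^\zeta)\,d\mathfrak m(\zeta).$$
On the support of $\mathfrak m$, $\operatorname{Re}e^\zeta$ has a positive lower bound. So $y$ is entire of exponential type and decays exponentially as $t\to-\infty$.

*Step 4: invariance bounds $y$ for $t\ge0$.* Let $x(t)$ be the curve of Lemma 1(a) starting at $x^*$. Rescale time by $\omega$, so that $\dot{\hat x}_j=\hat x_{j+1}$. For integers $m\ge0$, put
$$G_m(t)=\frac1{F^*}\sum_{j=-K}^{n-K-1}\hat x_j(t)\,e^{-a(j-m)^2/2+\mathrm i(j-m)\phi_0}
=e^{-am^2/2-\mathrm im\phi_0}\,\frac{F_{x(t)}(\mathrm i\phi_0+am)}{F^*}.$$
Then $G_m(0)\to g(m)$. By (13) and (14), $|G_m(t)|\le C(e^{Cm}+\tau_m)$ for all $t\ge0$.

The sums for $\dot G_m$ and $G_{m+1}$ differ only in the terms with $j=-K$ and $j=n-K$. Both indices satisfy $|j|\ge Jw$, so (8) and (14) give $|\dot G_m-G_{m+1}|\le C\tau_{m+1}$. For fixed $p$ and $t\ge0$, repeated integration yields
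$$\Big|G_0(t)-\sum_{m<p}G_m(0)\frac{t^m}{m!}\Big|\le Ce^{Cp}\frac{t^p}{p!}+o(1).$$
Letting $w\to\infty$ and then $p\to\infty$ shows that $|y(t)|\le C$ for $t\ge0$.

Thus $y$ is bounded on $\mathbb R$ and decays exponentially at $-\infty$. By (F2), $y\equiv0$. This contradicts $y(0)=1$. ∎

### B. Proof for Theorem 1

**Lower bound.** Fix $A\in(0,A_*)$, take $J,w_0$ from Lemma 4, and let $w_0\le w\le n$. Write $m_k=\log M_k$ and $\alpha=A/w$. It suffices to prove
$$m_n/n\ge\log w+\alpha n/2-C. \tag{15}$$
If $n<3Jw$, this follows from the first inequality of Lemma 2.

Otherwise put $l=2Jw$ and
$$\lambda=m_l/l-8-\alpha l,\qquad \beta_k=m_k-\alpha k^2/2-\lambda k.$$
Then $\beta_l=8l+\alpha l^2/2>0$, and $\lambda\ge\log w-C$ by Lemma 2. For $k<l/2$, Lemma 2 also gives
$$\beta_k\le4l+k(8+\alpha l)<\beta_l.$$
So a maximizer $K$ of $\beta_k$ on $\{0,\dots,n\}$ satisfies $K\ge Jw$ and $\beta_K>0$. It also satisfies (8) with $\omega=e^\lambda$. Lemma 4 therefore forces $K>n-Jw$, and
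$$m_K/K\ge\lambda+\alpha K/2\ge\log w+\alpha n/2-C.$$
Finally, Lemma 2 gives $m_n/n\ge m_K/K-4n/K\ge m_K/K-6$. This proves (15).

**Upper bound.** We construct a matrix $\Sigma=\Sigma^0+\Sigma^1$ satisfying (6). Here $\mu$ and $V$ are those of Lemma 3, without smoothing.

*Step 1: a fixed polynomial.* On $(0,\pi]$, the function $\phi+V'(\phi)$ takes values in $[\pi/2,3\pi/2)$. It extends continuously to $0$, and $V'(0+)=\pi/2$, $V'(\pi)=0$. Since $V'>0$ in between, for every $\sigma>1$ close to $1$ there is $\epsilon\in(0,\pi/8)$ with
$$|\phi+\sigma V'(\phi)-\pi|\le\pi/2-4\epsilon\qquad(0<\phi<2\pi). \tag{16}$$
The range $\phi>\pi$ follows by symmetry. Put $A=\sigma A_*$.

For $\varrho<1$, the function $\int\log|e^{\mathrm i\phi}-\varrho e^{\mathrm it}|\,d\mu(t)$ is the Poisson integral of $V$. As $\varrho\uparrow1$ it converges to $V$ uniformly, and in $C^1[\epsilon,2\pi-\epsilon]$. For fixed $\varrho$ the kernel is smooth. We may therefore replace $\mu/A_*$ by $\kappa$ equal, symmetrically placed atoms, with arbitrarily small $C^1$ error.

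This gives a real polynomial $p$ of degree $\kappa$, with no zeros on the unit circle, such that $R(\phi)=(A/\kappa)\log|p(e^{\mathrm i\phi})|$ approximates $\sigma V$ as closely as we wish in both senses. Put
$$R_\pm(\phi)=R(\phi\pm2\epsilon),\qquad I_\pm=\{\phi:|\phi\pm2\epsilon|<\epsilon\}\pmod{2\pi}.$$
The arcs $I_+$ and $I_-$ are disjoint. By (16) and the strict increase of $V$ on $[0,\pi]$, we can fix $p$ so that
$$\cos(\phi+R_\pm')\le-\sin\epsilon\ \text{ off }I_\pm,\qquad R_\pm\le R_\mp-c\ \text{ on }I_\pm. \tag{17}$$
Rescale $p$ so that its maximum modulus on the circle is $1$. This preserves (17).

*Step 2: the matrix $\Sigma^1$.* Let $w$ be large, $N=\lfloor w/\kappa\rfloor$ and $a=A/(N\kappa)$. Put $\ell_\pm(\zeta)=p(e^{\pm2\mathrm i\epsilon}\zeta)^N$ and
$$\Phi(\phi)=\sum_\pm|\ell_\pm(e^{\mathrm i\phi})|^2=\sum_\pm e^{2R_\pm(\phi)/a}=\sum_{|m|\le w}\Phi_me^{\mathrm im\phi}.$$
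This function is even, and $e^{-Cw}\le\Phi\le2$. The $R_\pm$ extend analytically to a fixed strip. Taylor expansion and (17) give, for large $w$,
$$\operatorname{Re}\big[e^{-\mathrm i\phi}\Phi(\phi-\mathrm ia/2)\big]=\sum_\pm e^{2R_\pm/a}\big(\cos(\phi+R_\pm')+O(a)\big)\le-c\,\Phi(\phi). \tag{18}$$
Indeed, on $I_\pm$ the term whose cosine is uncontrolled is exponentially smaller than the other term.

For $\omega>0$, define
$$\nu_j=\omega^je^{aj^2/2},\qquad \Sigma^1_{jk}=\nu_j\nu_k\Phi_{j-k}.$$
This matrix is real, positive definite, and zero for $|j-k|>w$. For $v\in\mathbb R^n$, let
$$P(\zeta)=\sum_{j<n}v_j\nu_je^{aj/2}\zeta^j,\qquad Q(v)=\big\langle|P(e^{\mathrm i\phi})|^2\Phi\big\rangle.$$
Since $\nu_{j+1}\nu_k=\omega(\nu_je^{aj/2})(\nu_ke^{ak/2})e^{a(j+1-k)/2}$, inequality (18) gives
$$\mathcal L\Sigma^1[v]=2\omega\Big\langle|P(e^{\mathrm i\phi})|^2\operatorname{Re}\big[e^{-\mathrm i\phi}\Phi(\phi-\mathrm ia/2)\big]\Big\rangle\le-c\,\omega Q(v). \tag{19}$$

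Next, $|\ell_\pm(e^{\mathrm i\phi})|\le C|\ell_\pm(e^{-a/2+\mathrm i\phi})|$, because $aN$ is constant and $p$ has no zeros near the circle. The mean square of a polynomial on a circle increases with the radius. Hence
$$\Sigma^1[v]=\big\langle|P(e^{-a/2+\mathrm i\phi})|^2\Phi\big\rangle\le C\sum_\pm\big\langle|(P\ell_\pm)(e^{-a/2+\mathrm i\phi})|^2\big\rangle\le CQ(v). \tag{20}$$
Parseval's identity also gives
$$Q(v)\ge e^{-Cw}\omega^{2w-2}v_{w-1}^2. \tag{21}$$

*Step 3: the matrix $\Sigma^0$.* Let $y_m(t)=e^{-4wt}\sum_{0\le j<m}(4wt)^j/j!$ and $y=y_w$. We have $\dot y_m=-4w(y_m-y_{m-1})$ and $0\le y_{m-1}\le y_m$. Therefore $|y^{(w)}|\le(8w)^wy$. Moreover,
$$y\le\min\{1,\ 2^we^{-2wt}\}\le2e^{-2t},\qquad\text{so}\qquad\int_0^\infty e^{2t}y^2\,dt\le2.$$
Put
$$h=(y,\dot y,\dots,y^{(w-1)},0,\dots,0)^T\in\mathbb R^{n+1},\qquad \Sigma^0=\int_0^\infty e^{2t}hh^T\,dt.$$
The function $\chi=\sum_{j<n}v_jh_j$ satisfies $\chi(0)=v_0$ and $\sum_{j<n}v_jh_{j+1}=\dot\chi-v_{w-1}y^{(w)}$. Integration by parts and Young's inequality give
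$$\mathcal L\Sigma^0[v]=-v_0^2-2\Sigma^0[v]-2v_{w-1}\!\int_0^\infty\! e^{2t}\chi y^{(w)}dt\ \le\ -v_0^2-\Sigma^0[v]+2(8w)^{2w}v_{w-1}^2. \tag{22}$$

*Step 4: conclusion.* Take $\omega=C_1w$, with $C_1$ large and independent of $n,w$. By (19)–(21),
$$\mathcal L\Sigma^1[v]+\Sigma^1[v]\le-Q(v)\le-2(8w)^{2w}v_{w-1}^2.$$
Adding (22) shows that $\Sigma=\Sigma^0+\Sigma^1$ satisfies (6). It is positive definite and banded, with $\Sigma_{00}\le4$ and $\Sigma_{nn}\le2\omega^{2n}e^{an^2}$. By (7) and scaling,
$$U(n,w)\le(2C_1w)^ne^{an^2/2}.$$
Since $aw\to A$ and $A$ is arbitrarily close to $A_*$, the upper bound follows. ∎

### C. Proof for Theorem 2

Apply Theorem 1 with $\varepsilon=A_*/2$. It gives the lower bound for $w\ge w_0$. For $w<w_0\le n$, use $U(n,w)\ge U(n,w_0)$. For $n<w_0$, use Lemma 2. For bounded $w$, the upper bound follows from (3). It remains to construct an invariant cube for large $w$.

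*Step 1: a design of full depth.* Put
$$a=3/w,\quad \sigma=e^{-a/2},\quad \omega=\frac2{1-\sigma},\quad \lambda_j=\omega e^{aj},\quad \nu_j=\sigma^j\lambda_0\cdots\lambda_{j-1}.$$
Define the $n\times n$ matrix $H$ by $(H\theta)_j=\lambda_j(\sigma\theta_{j+1}-\theta_j)$, with $\theta_n=0$. For $0\le j\le n$, let $\Lambda_j$ be row $0$ of $H^j$. Let $\Lambda$ be the lower triangular matrix with rows $\Lambda_0,\dots,\Lambda_{n-1}$.

Write $\mathsf h_m$ and $\mathsf e_l$ for the complete and elementary symmetric polynomials. Then
$$\Lambda_{k+m,k}=(-1)^m\nu_k\,\mathsf h_m(\lambda_0,\dots,\lambda_k),\qquad (\Lambda^{-1})_{jl}=\sigma^{-j}\,\mathsf e_l(\lambda_0^{-1},\dots,\lambda_{j-1}^{-1}).$$
The second identity holds because row $0$ of $\prod_{k<j}(\mathrm{Id}+H/\lambda_k)$ is $\sigma^j$ times the $j$th unit row.

These two symmetric polynomials equal Gaussian binomial coefficients with base $e^{-a}$, multiplied by $\lambda_k^m$ and $(\lambda_0\cdots\lambda_{l-1})^{-1}$ respectively. Each such coefficient is at most
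$$\Pi:=\prod_{l\ge1}(1-e^{-al})^{-1}\le e^{\pi^2/(6a)}=e^{\pi^2w/18}.$$
Consequently,
$$|\Lambda_{j,j-m}|\le\Pi\nu_je^{-am(m-2)/2},\qquad |(\Lambda^{-1})_{jl}|\le\Pi\sigma^{l-j}/\nu_l,\qquad(\Lambda^{-1})_{j0}=\sigma^{-j}. \tag{23}$$

*Step 2: truncation.* Split $\Lambda_j=L_j+E_j$, where $E_j$ contains the entries in columns $k<j-w$. Use the rows $L_j$ in (5). By (23), the absolute sum of the entries of $E_j$ is at most $C\Pi e^{-3w/2}\nu_j$.

The closed loop is $L_j\dot\theta=L_{j+1}\theta+\delta_{j0}d$ for $j<n$. Equivalently,
$$\Lambda_j(\dot\theta-H\theta)=E_j\dot\theta-E_{j+1}\theta+\delta_{j0}d.$$
At a point of the closed cube, let $\gamma=\max_j|\dot\theta_j|/\lambda_j$. The first two terms on the right have total modulus at most $C\Pi e^{-3w/2}\nu_j\lambda_j(1+\gamma)$.

Apply $\Lambda^{-1}$, using (23), $\sigma^{-j}\le\lambda_j/\omega$, and $\sum_{l\le j}\sigma^{l-j}\lambda_l\le\lambda_j/(1-\sigma)$. We obtain
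$$\Big|\frac{\dot\theta_j}{\lambda_j}+\theta_j-\sigma\theta_{j+1}\Big|\le\frac{1-\sigma}2+\epsilon_w(1+\gamma),\qquad \epsilon_w=\frac{C\Pi^2e^{-3w/2}}{1-\sigma}. \tag{24}$$
Because $\pi^2/9<3/2$, we have $\epsilon_w\le(1-\sigma)/12$ for large $w$. Then (24) implies $\gamma\le3$, so its right side is less than $1-\sigma$. The vector field therefore points strictly inward on every face of the cube.

Finally, $\psi_0=1$, and (23) gives
$$|u|\le we^{a/2}\Pi\nu_n\le(Cw)^ne^{3n^2/(2w)}.\qquad∎$$

### D. Proof for Theorem 3

In the coordinates $\theta$, the vector field is continuous up to the boundary of the cube. By feasibility, it points weakly inward on every face. Letting $t\to\infty$, the same holds for
$$q_j\dot\theta_j=q_{j+1}\theta_{j+1}-\alpha_j(\theta_j)+\Delta_j,\qquad \Delta_0=d,\quad \Delta_{j+1}=\alpha_j'(\theta_j)\dot\theta_j,$$
where $q_n=0$. The term $\Delta_j$ depends only on $d,\theta_0,\dots,\theta_j$.

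Let $s_j^\pm$ be the maximum of $\pm\Delta_j$ subject to $\theta_j=\pm1$. Thus $s_0^\pm=r$. The inward condition gives
$$v_j^\pm:=\pm\alpha_j(\pm1)\ge q_{j+1}+s_j^\pm. \tag{25}$$
For any fixed $\theta_j$, we can make $\pm\Delta_j\ge0$ by taking $\theta_{j-1}=\mp1$, or $d=0$ if $j=0$.

Let $j\le n-2$ and suppose inductively that $s_j^\pm>0$. By (25), $\alpha_j$ has a zero $\theta^*\in(-1,1)$. A maximum is at least an average, so
$$s_{j+1}^+\ge\frac1{q_j(1+\theta^*)}\int_{-1}^{\theta^*}\alpha_j'\,(q_{j+1}-\alpha_j)\,d\theta
=\frac{v_j^-(2q_{j+1}+v_j^-)}{2q_j(1+\theta^*)}
\ge\frac{(q_{j+1}+s_j^-)(3q_{j+1}+s_j^-)}{2q_j(1+\theta^*)}.$$
The same bound holds with the superscripts exchanged and $1-\theta^*$ in the denominator.

Put $s_j=(s_j^+s_j^-)^{1/2}$. Multiply the two bounds, and use $1-(\theta^*)^2\le1$ together with
$$(b+s)(3b+s)\ge\max\{s^2,\ (4+2\sqrt3)\,bs\}\qquad(b,s>0).$$
This gives
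$$\frac{s_{j+1}}{q_{j+1}}\ge(2+\sqrt3)\frac{s_j}{q_j},\qquad s_{j+1}\ge\frac{s_j^2}{2q_j}.$$
Hence $s_{j+1}/s_j\ge(2+\sqrt3)^jr/(2q)$. Multiplying over $0\le j\le n-2$ proves the theorem, since $\bar u\ge s_{n-1}$ by (25). ∎

## V. Examples and Discussion

*Example 1:* Let $r=q=1$. The table compares the input that is necessary for the architecture of [1], by Theorem 3, with the input that is sufficient at full depth, by (4). Both columns refer to invariant boxes.

| $n$ | Necessary for the architecture of [1] | Sufficient at depth $n$ |
|---|---|---|
| 10 | more than $7\times10^{17}$ | less than $6\times10^{12}$ |
| 20 | more than $10^{92}$ | less than $6\times10^{31}$ |

The plant is linear and exactly known, so model uncertainty plays no part in this gap.

*Example 2:* The lower bounds in Theorems 1 and 2 use the design only through Lemmas 1 and 2. Their proofs are unchanged if each $\theta_j$ is a vector that includes controller states. It is enough that $\theta$ parametrizes the closed-loop state and that $x_j$ depends only on $t,\theta_{j-w},\dots,\theta_j$. The invariant set must be closed under zeroing any $\theta_j$, and $|x_0|\le q$, $|u|\le\bar u$ must hold on it.

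For dynamic surface control [3], with surface errors $S_j$, filter errors $Y_j$, gains $K_j$ and filter constants $\tau_j$, one has
$$x_{j+1}=S_{j+1}+Y_{j+1}-K_jS_j-Y_j/\tau_j,$$
where the last term is absent for $j=0$. With $\theta_j=(S_j,Y_j)$, this has depth one. So certifying both constraints on an invariant sublevel set of any positively weighted sum of the $S_j^2$ and $Y_j^2$ requires
$$\bar u\ge q(r/q)^ne^{cn^2-Cn},$$
whatever the gains and filter constants.

## VI. Conclusion

For a disturbed integrator chain, we have determined how the least certifiable input depends on the number $w$ of errors per stage, when the invariant set is closed under zeroing errors. The quadratic exponent in the feasibility condition of [1] cannot be removed within that architecture. Using $w$ errors divides it by a factor of order $w$, and for large $w$ its sharp form is $(n^2/2w)\log(27/16)$.

Two constants remain undetermined. For boxes and large $w$, the constant that replaces $\log(27/16)$ is only shown to lie between $\log(27/16)$ and $3$. For the architecture of [1], the best base lies between $2+\sqrt3$ and $8$. Also, Lemma 4 rests on compactness and gives no numerical value for $w_0$.

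## Appendix: Proofs of Lemmas 1–3

### A. Proof of Lemma 1

For (a), run the closed loop with $d=0$ from the two states whose difference is the given point, and subtract the solutions.

For (b), let $\Xi_t(\theta)$ be the state with coordinates $\psi_j\theta_j+\upsilon_j$. Starting from $\theta\in Z(t)$, set the blocks $(\theta_{lb},\dots,\theta_{lb+b-1})$ to zero one after another. By Assumption 2, all intermediate points lie in $Z(t)$. By Assumption 1, step $l$ changes $\Xi_t$ only in window $l$. So $\Xi_t(\theta)-\Xi_t(0)$ is a sum of elements of $D$, one per window. Every point of $D$ is a difference of two such expressions, and $D=-D$. ∎

### B. Proof of Lemma 2

Run the closed loop from one state in $X(T)$, once with $d=1$ and once with $d=-1$. The difference of the solutions starts at zero, stays in $D$, and satisfies $\dot x_0=x_1+2$. After time $t$,
$$4\ge x_0\ge2t-M_lt^l/l!.$$
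Taking $t=4$ gives $M_l\ge l!/4^l\ge(l/4e)^l$.

Next assume $M_l<\infty$, and let $y=x_0(\cdot)$ be a curve from Lemma 1(a). Put $h=(l!/M_l)^{1/l}$. The Taylor polynomial $P$ of $y$ at $0$, of degree less than $l$, satisfies $|P|\le5$ on $[0,h]$. Lagrange interpolation at $0,1/l,\dots,1$ bounds every coefficient of $\tau\mapsto P(h\tau)$ by
$$5\sum_{m=0}^l\frac{(2l)^l}{m!\,(l-m)!}\le5(4e)^l\le e^{4l}.$$
Since $k!\le(l!)^{k/l}$, we get $|y^{(k)}(0)|\le e^{4l}M_l^{k/l}$. Taking the supremum over $D$ proves the second inequality for $k\ge1$, and it is immediate for $k=0$. The case $l=n$ shows that all $M_k$ are finite. ∎

### C. Proof of Lemma 3

We superpose equilibrium measures of nested arcs, a device from [14]. For $0<s<1$, let $\mu_s$ be the equilibrium probability measure of the arc $\{e^{\mathrm it}:|\sin(t/2)|\le s\}$. Its potential is the classical function
$$W_s(\zeta)=\log\max_\pm\tfrac12\Big|\zeta-1\pm\sqrt{(\zeta-1)^2+4s^2\zeta}\Big|.$$
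It is continuous and satisfies $\log s\le W_s(\zeta)\le\log(1+|\zeta|)$. With $\xi=|\sin(\phi/2)|$, its value at $e^{\mathrm i\phi}$ is $\log s$ if $\xi\le s$, and $\log s+\operatorname{arcosh}(\xi/s)$ otherwise.

Define
$$\mu=\int_0^{1/2}\mu_s\,\frac{2(1-2s)}{1-s^2}\,ds.$$
This measure is even and is carried by $|t|\le\pi/3$. Its mass is
$$\log3+2\log\tfrac34=\log\tfrac{27}{16}.$$
Its potential is continuous by dominated convergence. For $0<\phi<2\pi$,
$$V'(\phi)=\cos(\phi/2)\int_0^\xi\frac{(1-2s)_+}{(1-s^2)\sqrt{\xi^2-s^2}}\,ds.$$
The substitution $s=\xi\sin t$ shows that $V'$ is continuous there. It is positive on $(0,\pi)$, where also
$$\int_0^\xi\frac{\cos(\phi/2)\,ds}{(1-s^2)\sqrt{\xi^2-s^2}}=\frac\pi2,\qquad
\int_0^\xi\frac{\cos(\phi/2)\,s\,ds}{(1-s^2)\sqrt{\xi^2-s^2}}=\frac\phi2.$$
Since $1-2s\le(1-2s)_+\le1$, we obtain $\pi/2-\phi\le V'\le\pi/2$. The left inequality is an equality when $\xi\le1/2$, that is, when $\phi\le\pi/3$. ∎
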